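# The Price of an Unknown Network Size for Marginally Stable Event-based Systems with Concave Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ identical event-based control loops on a slotted collision channel without retransmissions. The loops share one triggering policy, which restarts after each delivery and cannot depend on $M$. The plants have spectral radius one, so the error variance grows like $d^\kappa$ with the delay $d$, for an odd integer $\kappa$. A policy tuned to $M$ achieves a state variance of order $M^\kappa$. We determine the extra cost of not knowing $M$ for backoff policies, that is, policies with independent events and a contention window that is concave in the delay. An explicit backoff policy stabilizes networks of every size, with variance at most
$$M^\kappa\exp\big((c_\kappa+o(1))\sqrt{\log M}\big),\qquad c_\kappa=\sqrt{8\kappa(\kappa+1)\log(\kappa+1)} .$$
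No backoff policy satisfies this bound for all large $M$ with a smaller constant. Both results hold for the interacting network, without Bianchi's decoupling assumption. Under that assumption, the lower bound extends to every policy that restarts after a delivery, including arbitrary delay-dependent thresholds. For integrators, the optimal guarantee is $M\cdot16^{(1+o(1))\sqrt{\log_2M}}$.

## 1 Introduction

### 1.1 Motivation

An event-based sensor that loses a packet in a collision has two conflicting interests. Its estimation error is growing, which calls for more transmissions. The channel is congested, which calls for fewer. Ramesh, Sandberg and Johansson [1] asked whether the triggering levels can back off with the delay, as contention protocols do, and still keep the plants stable. They simulated integrators with a fixed threshold, saw the performance collapse as loops were added, and asked how large a network a given policy can support.

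Their design procedure takes the number of loops $M$ as an input. Yet a main reason to use backoff, and to prefer random access to a schedule, is that $M$ is unknown when a sensor is programmed. We therefore ask whether one policy can support every network size, and how much control performance it must give up to do so.

### 1.2 Main Contributions

We answer both questions for marginally stable plants and for backoff policies, meaning policies with independent events and a concave window (Definition 2.2).

The first contribution is a lower bound. For each $c<c_\kappa$, every such policy has a state variance above $M^\kappa e^{c\sqrt{\log M}}$ for infinitely many $M$. The loss relative to a tuned policy thus exceeds every power of $\log M$. The proof treats the interacting network directly. It rests on a family of functions of the delays on which channel contention acts, in expectation, as multiplication by a scalar. Under Bianchi's assumption, we prove the same bound without independence or concavity.

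The second contribution is a policy that attains $c_\kappa$ in the interacting network. It lies strictly between polynomial and exponential backoff. For integrators, its window grows by $4^{-\sqrt{\log_2d}}$ at delay $d$.

### 1.3 Related Work

The integrator has been the standard test case for event-based control since [2], and networks of such loops were studied in [3,4]. The analyses in [1,5] decouple the loops using Bianchi's assumption [6]. Random access designs for a given collection of plants appear in [7,8]. In particular, [8] constructs state-based schedulers with prescribed conditional triggering probabilities, an idea that we also use. The policies in [9,10] achieve an age of information linear in $M$, with parameters that depend on $M$.

For saturated backoff protocols, the decoupled model predicts power-law delays under exponential backoff [11]. Bi and Zhang [12] showed, in the same model, that removing these tails makes the throughput vanish in large networks. Their trade-off is the closest precursor of our result. A control cost penalizes both effects, and we find their optimal balance.

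Mean-field justifications of decoupling, such as [13], scale the transmission probabilities with $M$. With fixed parameters, its predictions can fail [14]. Potential functions built from backoff windows go back at least to [15], which treats queues. The recent results [16,17] concern packet arrivals and the latency of single packets. We are not aware of an earlier determination of the optimal growth of the steady state cost, or of the age, over size-independent backoff laws.

### 1.4 Outline

Section 2 describes the model. Section 3 states the lower bounds and proves the one for the interacting network. Section 4 gives the optimal policy, and Section 5 compares it with familiar ones. Two proofs are placed in the appendices. Logarithms are natural unless a base is shown.

## 2 Problem Formulation

### 2.1 Closed-loop System Model

We use the architecture of [1], with $M$ identical loops, and omit the loop index where possible.

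**Plant:** The state obeys
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0 .$$
The noise is zero-mean Gaussian with a fixed positive definite covariance, and is independent across times and loops. We assume that $\rho(A)=1$. Let $m$ be the size of the largest Jordan block of $A$ on the unit circle, and put
$$\kappa=2m-1,\qquad r=\kappa+1 .$$

**Observer and Controller:** Let $\delta_k=1$ if $x_k$ is delivered, and $\delta_k=0$ otherwise. Time $0$ counts as a delivery. Then
$$\hat x_k=\delta_kx_k+(1-\delta_k)(A-BL)\hat x_{k-1},\qquad u_k=-L\hat x_k,$$
where $\rho(A-BL)<1$. The estimation error is $\tilde x_k=x_k-\hat x_k$. The *delay* $d_k\ge0$ is the time since the last delivery. We call $a_k=d_{k-1}+1$ the *age* with which the loop enters slot $k$.

**Scheduler:** Deliveries are acknowledged, so the scheduler knows $a_k$ and the innovation $e_k=A\tilde x_{k-1}+w_{k-1}$. A *renewal policy* computes the event indicator $\gamma_k$ from $a_k$ and from the innovations and private random numbers generated since the last delivery. All loops use the same policy, and it does not depend on $M$. The triggers $\|e_k\|>\Delta_{a_k}$ of [1] are renewal policies.

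**Contention Resolution Mechanism:** Each event is transmitted independently with a fixed persistence probability $p_\alpha\in(0,1]$. A transmission is delivered if and only if it is alone in its slot.

**Definition 2.1 (Cost and Price).** The cost in a network of size $M$ is $J_M=\limsup_{k\to\infty}\mathbf E\|x_k\|^2$. The network is *mean square stable* if $J_M<\infty$. The *price* of a policy is
$$\Gamma=\limsup_{M\to\infty}\frac{\log(J_M/M^\kappa)}{\sqrt{\log M}} .$$

Although the events depend on the state, the cost is governed by the age. The following lemma is proved in Appendix A.

**Lemma 2.1.** *There is a constant $C$, depending only on the plant and $L$, such that every renewal policy satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbf E\,a_k^\kappa\le C(1+J_M),\qquad J_M\le C\limsup_{k\to\infty}\mathbf E\big[a_k^\kappa\log(2a_k)\big]. \tag{1}$$
*The same holds in the decoupled model defined below.*

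### 2.2 Network Interaction Model

**Definition 2.2 (Backoff Policy).** A renewal policy is a *backoff policy* if it has the following two properties.

1. When it is started from a delivery and all its transmissions are made to fail, its events at the ages $d=1,2,\dots$ are independent, with probabilities $p_{\gamma,d}$.
2. We have $p_\alpha p_{\gamma,d}=1/(1+W(d))$ with $0<W(d)<\infty$. The *window* $W$, extended by $W(0)=0$ and linear interpolation, is concave on $[0,\infty)$.

The window is then nondecreasing. Constant windows give the constant-probability law of [1]. Fractional powers of $d$ and linear windows are the delay-indexed forms of polynomial and exponential backoff.

The first property can be realized by level crossing. Declare an event when $\|e_k\|$ exceeds its $(1-p_{\gamma,d})$-quantile, conditioned on the earlier event indicators of the current cycle. These thresholds depend on the failed events as well as on the delay. Our results hold for every realization.

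Each cycle is driven by fresh noise, and the channel sees only the events. Under a backoff policy, the vector of ages $\mathbf a=(a_1,\dots,a_M)$ is therefore a Markov chain. (Subscripts $j$ index loops.) Writing $W_j=W(a_j)$, we have
$$\mathbf P(\text{loop } j\text{ delivers}\mid\mathbf a)=\frac{I}{W_j},\qquad I=\prod_{j=1}^M\frac{W_j}{1+W_j}. \tag{2}$$
Here $I$ is the probability of an idle slot. In one step, the entry of the delivering loop, if there is one, is reset to zero. This gives the delay vector $\mathbf d$, and the next age vector is $\mathbf d+\mathbf 1$.

Suppose that $J_M<\infty$. By (1), the time averages of the laws of this chain are tight. Any limit point is an exchangeable stationary law, which we call a *steady state*. By Fatou's lemma, the age $a$ of a given loop satisfies
$$\mathbf E\,a^\kappa\le C(1+J_M) \tag{3}$$
in steady state. The steady state ages are distinct, since two loops have the same age at time $k$ only if that age is $k$. The probabilities $\pi(d)=\mathbf P(a=d)$ are nonincreasing in $d$.

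Bianchi's assumption replaces the network by the *decoupled model*. This is a single loop whose transmissions succeed independently with a probability $q\in(0,1)$ satisfying
$$q=(1-\tau)^{M-1}, \tag{4}$$
where $\tau$ is the long-run transmission rate of that loop. If (4) has no solution, we set $J_M=\infty$. Only Theorem 3.2 concerns this model.

**Remark 2.1 (Other Spectral Radii).** If $\rho(A)<1$, the cost is bounded without any communication. If $\rho(A)>1$, no backoff policy stabilizes all sizes. To see this, let $\nu$ be the limit of $1/(1+W(d))$. The delivery probability at age $d$ is at most $\nu(1-\nu)^{M-1}+o(1)\le1/M+o(1)$ as $d\to\infty$. If $S_k$ is the probability of no delivery in slots $1,\dots,k$, Gaussian anti-concentration gives $\mathbf E\|\tilde x_k\|^2\ge c_0\rho(A)^{2k}S_k^3$ with $c_0>0$. This diverges once $\rho(A)^2(1-1/M)^3>1$.

## 3 Stability Analysis

### 3.1 Main Result: The Price of an Unknown Network Size

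Put $c_\kappa=\sqrt{8\kappa r\log r}$.

**Theorem 3.1.** *In the interacting network of Section 2, every backoff policy has price $\Gamma\ge c_\kappa$.*

**Theorem 3.2.** *In the decoupled model, every renewal policy has price $\Gamma\ge c_\kappa$, whichever solution of (4) is selected for each $M$.*

The proofs are in Section 3.6 and Appendix B. Theorem 4.1 shows that the bound of Theorem 3.1 is attained.

**Remark 3.1 (Known Network Size).** If events are drawn by coin tosses with probability $1/M$, the age is geometric with mean $O(M)$ and is independent of the noise. Hence $J_M=O(M^\kappa)$. No backoff policy has a smaller order, by (3) and the distinctness of the ages.

Two functions of the window are used throughout:
$$f(a)=\frac a{W(a)},\qquad Q(a)=\int_1^a\frac{dz}{W(z)}=\int_0^{\log a}f(e^t)\,dt .$$
By concavity, $f$ is nondecreasing.

**Remark 3.2 (Heuristic Origin of the Square Root).** If $I$ were a constant $\sigma$, a cycle would reach age $a$ with probability about $e^{-\sigma Q(a)}$. Most loops would then have ages with $\sigma f\approx1$, while the cost would come from ages with $\sigma f\approx r$. So $f$ must grow quickly to keep these ages close. However, $f$ is also roughly the factor by which throughput is lost. If $f$ grows by a factor $r$ over each $s$ units of $\log a$, the two losses have exponents of order $s$ and $(\log M)/s$. The proofs below do not assume that $I$ is constant or concentrated.

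### 3.2 An Exact Identity for Contention

For a vector $\mathbf a$ of nonnegative integers and a scale $y>0$, define
$$\phi_j(y)=\frac y{y+W_j},\qquad X_{\mathbf a}(y)=\sum_j\phi_j(y),\qquad\theta(y)=\frac{\sum_j\phi_j(y)^2}{X_{\mathbf a}(y)} .$$
Thus $X=X_{\mathbf a}$ is a smoothed count of the loops with window below $y$. It is nondecreasing in $y$, and
$$\frac{d\log X}{d\log y}=1-\theta . \tag{5}$$

Let $\mathbf a^{(j)}$ denote $\mathbf a$ with entry $j$ reset to zero. This reset increases $X$ by $1-\phi_j=W_j\phi_j/y$. The factor $W_j$ cancels against (2), so the delay vector $\mathbf d$ at the end of the slot satisfies
$$\mathbf E\big[X_{\mathbf d}(y)\mid\mathbf a\big]=\Big(1+\frac Iy\Big)X_{\mathbf a}(y). \tag{6}$$
To first order, contention thus raises $y\log X(y)$ by the same amount $I$ at every scale.

Ageing works in the other direction. Let $\mathbf a=\mathbf d+\mathbf 1$ and $\omega_j=W(a_j)-W(a_j-1)\le W(1)$. With $\phi_j$ evaluated at $\mathbf a$, direct subtraction gives
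$$\sum_j\omega_j\phi_j^2\le y\,(X_{\mathbf d}-X_{\mathbf a})\le\Big(1+\frac{W(1)}y\Big)\sum_j\omega_j\phi_j^2 . \tag{7}$$
Finally, for any $N$ loops with distinct ages, concavity gives
$$\sum_j\omega_j\le W(N). \tag{8}$$

### 3.3 Potentials and a Tagged Loop

We use half of the loops to bound the idle time available to one of the others.

**Definition 3.1 (Potential).** A function $U$ of $n$ distinct nonnegative integers is a *potential with rates* $\sigma_1,\sigma_2$ if:

- **(U1)** $0\le U(\mathbf d)\le2\max_jW(d_j)$.
- **(U2)** $U(\mathbf d+\mathbf 1)\le U(\mathbf d)+\sigma_1$.
- **(U3)** If $\mathbf a$ has positive entries, then $U(\mathbf a^{(j)})\le U(\mathbf a)$ for all $j$, and
$$\sum_j\frac{U(\mathbf a)-U(\mathbf a^{(j)})}{W_j}\ge1\qquad\text{or}\qquad\prod_j\frac{W_j}{1+W_j}\le\sigma_2 .$$

**Lemma 3.3.** *Let $n=\lfloor M/2\rfloor\ge1$, and suppose that a potential for $n$ loops exists. Let $(\sigma_1+\sigma_2)(1+1/W(n))\le\sigma\le1+W(1)$. Then, in any steady state and for every integer $d\ge1$,*
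$$\mathbf E\,a^\kappa\ge\frac{c_0\,d^re^{-\sigma Q(d)}}{(1+\log d)\max_{\min(n,d)\le z\le d}\,ze^{-\sigma Q(z)}}, \tag{9}$$
*where $c_0>0$ depends only on $\kappa$ and $W(1)$.*

**Proof.** Let $\mathcal E$ be the event that loop 1 is not among the $n$ youngest. It has probability at least $1/2$, and implies $a_1>n$. If $\mathbf P(\mathcal E,a_1>d)\ge1/4$, then $\mathbf Ea^\kappa\ge d^\kappa/4$, which implies (9). So assume that $\mathbf P(\mathcal E,a_1\le d)\ge1/4$.

Start from a state in $\mathcal E$ with $a_1=z\le d$. Let $U_t$ be the potential, $t$ slots later, of the $n$ loops that were initially youngest. Let $\tilde{\mathbf E}$ refer to the chain in which each single transition is conditioned on loop 1 not delivering. In the original chain, loop 1 reaches age $d$ without a delivery with probability
$$S=\tilde{\mathbf E}\prod_{t=0}^{d-z-1}\Big(1-\frac{I_t}{W(z+t)}\Big).$$

The conditioning can only increase the delivery probabilities (2) of the other loops. Also, $I_t\le\sigma_2$ in the second alternative of (U3). Hence (U2) and (U3) give
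$$\tilde{\mathbf E}I_t\le\sigma_1+\sigma_2+\tilde{\mathbf E}U_t-\tilde{\mathbf E}U_{t+1}.$$
The weights $1/W(z+t)$ are nonincreasing, $U_t\ge0$, and $U_0\le2W(z)$. Summation by parts yields
$$\sum_t\frac{\tilde{\mathbf E}I_t}{W(z+t)}\le(\sigma_1+\sigma_2)\Big(Q(d)-Q(z)+\frac1{W(1)}\Big)+2 .$$
Each ratio $\zeta=I_t/W(z+t)$ is at most $1/(1+W(n))$, so $-\log(1-\zeta)\le(1+1/W(n))\zeta$. Jensen's inequality now gives $S\ge c_1e^{-\sigma(Q(d)-Q(z))}$, with $c_1>0$ depending only on $W(1)$.

By stationarity,
$$\pi(d)\ge c_1\mathbf P(\mathcal E,a_1=z)\,e^{-\sigma(Q(d)-Q(z))}\qquad(n<z\le d).$$
Solving for the probability and summing over $z$, we obtain
$$\frac{c_1}4\le\pi(d)e^{\sigma Q(d)}\sum_{n<z\le d}e^{-\sigma Q(z)} .$$
The sum is at most the denominator of (9). Since $\pi$ is nonincreasing, $\mathbf Ea^\kappa\ge\pi(d)d^r/r$, and (9) follows. ∎

By (8), the mean window
$$U(\mathbf d)=\frac1n\sum_jW(d_j) \tag{10}$$
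is a potential with rates $\sigma_1=1/f(n)$ and $\sigma_2=0$. We use it to obtain preliminary estimates, and construct a sharper potential in Section 3.5.

### 3.4 Windows of Policies with a Finite Price

For the rest of Section 3, fix a backoff policy and a finite $c>\max(\Gamma,0)$. By (3), for all large $M$ there is a steady state with
$$\mathbf E\,a^\kappa\le M^\kappa e^{c\sqrt{\log M}} . \tag{11}$$
Constants may depend on the policy and on $c$.

**Lemma 3.4.** *As $a\to\infty$:*

*(i) $\kappa\log f(a)\le(c+o(1))\sqrt{\log a}$. In particular, $\log W(a)\sim\log a$.*

*(ii) $f(a)\to\infty$ and $Q(a)=O\big(f(a)\sqrt{\log a}\big)$.*

**Proof.** (i) Let $n=\lfloor M/2\rfloor$, and let $D\ge4(\mathbf Ea^\kappa)^{1/\kappa}$ be an integer. Two applications of Markov's inequality show that, with probability at least $1/2$, at least $n$ loops have age at most $D$. In that case the youngest loop delivered in one of the last $D$ slots, while $n-1$ other loops had age at most $D$. A union bound over slots and loops gives
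$$\frac12\le DM\exp\Big(-\frac{n-1}{1+W(D)}\Big). \tag{12}$$
Take $D=\lceil4Me^{(c/\kappa)\sqrt{\log M}}\rceil$. Then (12) gives $f(D)=O\big(e^{(c/\kappa)\sqrt{\log M}}\log M\big)$. Consecutive values of $D$ have ratio tending to one, and $f$ is monotone. This proves (i).

(ii) Apply Lemma 3.3 with $M=2n$, the potential (10), and $\sigma=(1+1/W(n))/f(n)$. Since $\sigma f\ge1$ on $[n,\infty)$, the maximum in (9) is attained at $z=n$ when $d\ge n$. Also, $Q(d)-Q(n)\le f(d)\log(d/n)$. Therefore
$$\log\mathbf Ea^\kappa\ge\kappa\log n+\big(r-\sigma f(d)\big)\log(d/n)-O(\log\log d).$$
For $d=\lceil ne^{3c\sqrt{\log n}}\rceil$, comparison with (11) gives $f(d)/f(n)\ge r-\frac13-o(1)$. As $r\ge2$, there is a $t_0$ such that
$$f\big(e^{t+4c\sqrt t}\big)\ge\tfrac32f(e^t)\qquad(t\ge t_0).$$
Thus $f\to\infty$. Cutting $[t_0,t]$ from the right into intervals of length $4c\sqrt t$ and summing a geometric series gives $Q(e^t)\le(t_0+12c\sqrt t)f(e^t)$. ∎

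By this lemma, the slopes of $W$ are positive and tend to zero. Let $\Omega(z)$ be the right slope of $W$ at the point where $W=z$. Define
$$v(\xi)=\max_{a\ge1}\big[\log W(a)-e^{-\xi}Q(a)\big].$$
Informally, $e^{v(\xi)}$ is the network size at which the idle probability is $e^{-\xi}$. The maximum is attained at the first point $\bar a_\xi\ge1$ where the right slope of $W$ is at most $e^{-\xi}$. Put $\bar y_\xi=W(\bar a_\xi)$.

**Lemma 3.5.** *The function $v$ is nondecreasing and unbounded. There is a constant $C_1$ such that, for all large $\xi$ and all $z\ge0$,*
$$\log\bar y_\xi-v(\xi)=e^{-\xi}Q(\bar a_\xi)\le C_1\sqrt{v(\xi)}, \tag{13}$$
$$v(\xi)-v(\xi-z)\le C_1e^z\sqrt{v(\xi)}, \tag{14}$$
$$\kappa\xi\le(c+o(1))\sqrt{v(\xi)} . \tag{15}$$

**Proof.** Monotonicity is clear, and $\bar a_\xi\to\infty$. The slopes before $\bar a_\xi$ exceed $e^{-\xi}$, so $e^{-\xi}f(\bar a_\xi)\le1$. Lemma 3.4 then gives $e^{-\xi}Q(\bar a_\xi)=O(\sqrt{\log\bar a_\xi})$ and $v(\xi)\sim\log\bar y_\xi\sim\log\bar a_\xi$. This proves (13). Using $\bar a_\xi$ as a trial point for $v(\xi-z)$ gives (14).

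At $a'=\bar a_\xi+e^\xi\bar y_\xi$, we have $\bar y_\xi\le W(a')\le2\bar y_\xi$. Hence $f(a')\ge e^\xi/2$ and $\log a'\sim v(\xi)$. Lemma 3.4(i) gives (15). ∎

### 3.5 A Barrier Potential

Fix $\varepsilon\in(0,1)$. Choose $K_0>0$ with $C_1e^{-K_0}\le\varepsilon$, and put
$$C_2=C_1(1+e^{K_0})+c+1 .$$
Fix a further constant $K>0$, and call $\xi$ *regular* if
$$v(\xi)-v(\xi-K)\ge C_2\sqrt{v(\xi)} .$$
Note that $C_2$ does not depend on $K$.

**Lemma 3.6.** *Write $v=v(\xi)$ and $\ell=\varepsilon\sqrt v$. As $\xi\to\infty$ through regular values, there is a potential for $n=\lceil e^{v+6\ell}\rceil$ loops with $\sigma_1+\sigma_2=(1+o(1))e^{-\xi}$.*

**Proof.** Put $\sigma=e^{-\xi}$. All error terms below are uniform in the ages.

*Step 1: Construction.* For $y\ge y_0:=e^\ell\bar y_{\xi-K_0}$, define
$$z(y)=\min(ye^{-\ell},\bar y_\xi),\qquad b(y)=\log z(y)-\sigma Q\big(W^{-1}(z(y))\big).$$
Let $b'$ denote the right derivative with respect to $\log y$. Then $b'=\max\{0,1-\sigma/\Omega(z(y))\}$. So the barrier $b$ is nondecreasing, $b\le v$, and
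$$(1-b'(y))\,\Omega(z(y))\le\sigma . \tag{16}$$
By (13) at $\xi-K_0$ and the choice of $K_0$,
$$b(y_0)\ge\log y_0-2\ell,\qquad b(y_0)\ge v(\xi-K_0). \tag{17}$$

For an offset $t\in[4\ell-1,5\ell+1]$, put
$$H_t(y)=b(y)+t-\log X(y),\qquad V_t=\max\Big\{0,\ \sup_{y\ge y_0}yH_t(y)\Big\},$$
and let
$$\bar V=\frac1\ell\int_{4\ell}^{5\ell}V_t\,dt .$$
We have $v+t<\log n$ and $X(y)\to n$ as $y\to\infty$. Hence the supremum is attained whenever it is positive. Moreover, $yH_t(y)\le y\log(n/X(y))\le\max_jW_j$, so
$$0\le\bar V\le\max_jW_j .$$

If $V_t>0$, let $y(t)$ be the smallest maximizer. The offset enters the objective through the term $ty$, so $y(t)$ is nondecreasing. The right derivative of the objective at a maximizer is nonpositive. By (5), this means that $H_t+b'-1+\theta\le0$. Thus, at $y=y(t)$,
$$0<H_t\le1,\qquad\theta\le1-b',\qquad X\ge X_{\min}:=e^{v(\xi-K_0)} . \tag{18}$$
By (14), $X_{\min}=e^{(1-o(1))v}$.

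*Step 2: Ageing.* Let $\mathbf a=\mathbf d+\mathbf 1$, and evaluate $X$, $\phi_j$ and $y(t)$ at $\mathbf a$. Only offsets with $V_t(\mathbf a)>0$ can contribute an increase. For these, (7) gives
$$V_t(\mathbf a)-V_t(\mathbf d)\le y\log\frac{X_{\mathbf d}}{X_{\mathbf a}}\le(1+o(1))\frac{\sum_j\omega_j\phi_j^2}{X}\qquad\text{at }y=y(t).$$

Loops with $W_j>z(y)$ have $\omega_j\le\Omega(z(y))$. By (16) and (18), they contribute at most $\sigma$ to the last fraction.

Let $N_t$ be the number of the remaining loops. By (8) and concavity, they contribute at most
$$\frac{W(N_t)}{X(y(t))}\le\frac{\bar y_{\xi-K}}{X_{\min}}+e^K\sigma\frac{N_t}{X(y(t))} . \tag{19}$$
By (13), (14) and regularity, the first term is at most $e^{-(c+1)\sqrt v}$. By (15), this is $o(\sigma)$.

The second term is small on average over $t$. Divide $[y_0,\infty)$ into cells at the points $y_0e^{i\ell}$, $i=0,1,\dots$, stopping at the first point that is at least $\bar y_\xi$. The last cell is unbounded. By (13) and (14), there are $O(1)$ cells.

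Fix a cell, and let $N$ be the number of loops whose window is at most its left endpoint. If $y(t)$ lies in the cell, then $z(y(t))$ is at most that endpoint, so
$$N_t\le N\le2X(y(t)).$$
If $t'<t$ both have their maximizers in the cell, then (18) and the monotonicity of $b$ give
$$X(y(t))\ge e^{t-t'-1}X(y(t'))\ge\tfrac12e^{t-t'-1}N_t .$$
Hence the integral of $N_t/X(y(t))$ over the offsets belonging to this cell is at most $2e$. The average over $t\in[4\ell,5\ell]$ of the second term in (19) is therefore $O(\sigma/\ell)$. We conclude that
$$\bar V(\mathbf d+\mathbf 1)-\bar V(\mathbf d)\le(1+o(1))\sigma . \tag{20}$$

*Step 3: Deliveries.* A reset increases $X$, so it cannot increase $\bar V$. If $X(1)=\sum_j1/(1+W_j)\ge v$, then the product in (U3) is at most $\sigma_2:=e^{-v}$, and $\sigma_2=o(\sigma)$ by (15).

Suppose instead that $X(1)<v$. Then $X(y_0)\le y_0v+1$, both before and after any one reset. By (17), $V_t(\mathbf a)$ and $V_t(\mathbf a^{(j)})$ are positive for all offsets and all $j$. So (18) applies to all these vectors.

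Resetting loop $j$ subtracts from the objective the function
$$g_j(y)=y\log\Big(1+\frac{1-\phi_j(y)}{X(y)}\Big).$$
Since $|y\,d\phi_j/dy|\le1-\phi_j$ and $0\le y\,dX/dy\le X$, we have $|dg_j/dy|\le3/X$. Put $\eta=1/v$. Then $|dg_j/dy|<\eta$ on the half-line where $X\ge X_{\min}-1$. By (18), this half-line contains all the maximizers, before and after the reset.

Fix $t\in[4\ell,5\ell]$. Let $y^j$ be a maximizer for $\mathbf a^{(j)}$, and let $y^\pm=y(t\pm\eta)$. We claim that $y^-\le y^j\le y^+$. Write $F(y)=yH_t(y)$. If $y^j>y^+$, the optimality of $y^+$ and of $y^j$ would give
$$-\eta(y^j-y^+)\ge F(y^j)-F(y^+)\ge g_j(y^j)-g_j(y^+)>-\eta(y^j-y^+),$$
which is impossible. The case $y^j<y^-$ is symmetric.

Using $y(1-\phi_j)=W_j\phi_j$ and the monotonicity of $\phi_j$ and $X$, we get
$$V_t(\mathbf a)-V_t(\mathbf a^{(j)})\ge g_j(y^j)\ge(1-o(1))\,W_j\frac{\phi_j(y^-)}{X(y^+)} .$$
Consequently,
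$$\sum_j\frac{V_t(\mathbf a)-V_t(\mathbf a^{(j)})}{W_j}\ge(1-o(1))\frac{X(y^-)}{X(y^+)}\ge(1-o(1))\Big(1-\log\frac{X(y^+)}{X(y^-)}\Big).$$
The function $t\mapsto\log X(y(t))$ is nondecreasing, with values in $[0,\log n]$. The integral of the last logarithm over $t$ is therefore at most $2\eta\log n=O(1)$. After averaging, the sum in (U3) for $\bar V$ is at least $1-o(1)$.

Together with (20), this shows that a multiple $U=(1+o(1))\bar V$ satisfies (U1)–(U3) with the stated rates. ∎

### 3.6 Proof of Theorem 3.1

Put $h=\log r$. Let $\xi$ be large and regular, and write $v=v(\xi)$. Apply Lemma 3.3 with the potential of Lemma 3.6, with $M=2n$, with a rate $\sigma=(1+o(1))e^{-\xi}\ge e^{-\xi}$, and with
$$d=\big\lceil\bar a_{\xi+h}+e^{\xi+h}\bar y_{\xi+h}\big\rceil .$$

We have $Q(d)\le Q(\bar a_{\xi+h})+2e^{\xi+h}$. By Lemma 3.5, $v(\xi+h)\sim v$, $\sigma Q(d)=O(\sqrt v)$ and $\log d=O(v)$. Since $e^{-\xi}=re^{-(\xi+h)}$, the numerator of (9) satisfies
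$$r\log d-\sigma Q(d)\ge r\big(v(\xi+h)+\xi\big)-o(\sqrt v).$$
For the denominator, $ze^{-e^{-\xi}Q(z)}$ is maximized over $z\ge1$ at a point with $z=e^\xi W(z)$. Its maximum is thus at most $e^{v+\xi}$. Hence
$$\log\mathbf Ea^\kappa\ge r\,v(\xi+h)-v+\kappa\xi-o(\sqrt v).$$
Compare this with (11), where $\log M=v+6\varepsilon\sqrt v+O(1)$. With $c'=c+7\kappa\varepsilon$, all large regular $\xi$ satisfy
$$v(\xi+h)-v(\xi)\le\frac1r\Big(c'\sqrt{v(\xi)}-\kappa\xi\Big). \tag{21}$$
By (15), the right side is nonnegative for all large $\xi$, regular or not.

Put $v_i=v(ih)$, and consider the steps from $i$ to $i+1$ for $i_0\le i<N$, where $i_0$ is large and fixed. By (14),
$$v_{i+1}-v_i\le C_1r\sqrt{v_{i+1}} .$$
It follows that $\Lambda:=\limsup_N\sqrt{v_N}/N$ is finite.

Choose $K$ to be a multiple of $h$, so large that $(C_2+C_1r)h/K\le\varepsilon$. Working downward from $N$, cover the indices $i$ for which $ih$ is irregular by disjoint blocks of $K/h$ consecutive indices, each ending at such an index. There are at most $Nh/K+1$ blocks. By the definition of regularity, the steps in one block add up to at most $(C_2+C_1r)\sqrt{v_N}$. Applying (21) to all other steps gives
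$$v_N\le\frac1r\sum_{i=i_0}^{N-1}\big(c'\sqrt{v_i}-\kappa hi\big)+\varepsilon N\sqrt{v_N}+O(\sqrt{v_N}).$$
Divide by $N^2$ and take the upper limit. This yields
$$2r\Lambda^2-(c'+2r\varepsilon)\Lambda+\kappa h\le0 .$$
The discriminant must be nonnegative, so $(c'+2r\varepsilon)^2\ge8\kappa rh=c_\kappa^2$. Letting $\varepsilon\to0$ gives $c\ge c_\kappa$. Since $c>\max(\Gamma,0)$ was arbitrary, $\Gamma\ge c_\kappa$. ∎

## 4 Event-Triggering Policy Synthesis

For $\beta>0$, put $\omega(d)=e^{-\beta\sqrt{\log d}}$ and
$$W(d)=\frac1{p_\alpha}+\sum_{i=2}^d\omega(i),\qquad p_{\gamma,d}=\frac1{p_\alpha(1+W(d))}\qquad(d\ge1). \tag{22}$$
This window is concave, and the transmission probabilities are at most $1/2$.

**Theorem 4.1.** *In the interacting network of Section 2, any backoff policy with the window (22) is mean square stable for every $M$, and has price*
$$\Gamma\le\kappa\beta+\frac{2r\log r}\beta .$$
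*For $\beta=\sqrt{2r\log r/\kappa}$, its price equals $c_\kappa$, the minimum over all backoff policies.*

We first use (6) to bound the idle time from below. Elementary estimates give
$$W(a)\sim a\,\omega(a),\qquad Q(a)\sim\frac{2\sqrt{\log a}}{\beta\,\omega(a)} .$$
Set
$$\lambda=\log M,\qquad s=2\sqrt\lambda/\beta,\qquad Y=Me^s,$$
and let $D$ be the least integer with $W(D)\ge\lambda^2Y$. As $M\to\infty$,
$$\log D=\lambda+s+\beta\sqrt\lambda+O(\log\lambda),\qquad Q(D)\sim s/\omega(D). \tag{23}$$

**Lemma 4.2.** *For large $M$, there are a function $U$ of the delay vector and a number $\sigma=(1-o(1))\omega(D)$ such that $0\le U\le2\lambda Y$ and*
$$\mathbf E\big[U(\mathbf d_k)\mid\mathbf d_{k-1}\big]\le U(\mathbf d_{k-1})+(1+4\sigma)I_k-\sigma . \tag{24}$$

**Proof.** With $\Omega$ as in Section 3.4, define
$$Z_0=\int_\lambda^Y\frac{dy}{y\,\Omega(\lambda y)},\qquad U=\frac1{Z_0}\int_\lambda^Yy\log\big(1+\lambda X(y)\big)\frac{dy}{y\,\Omega(\lambda y)} .$$
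The substitution $\lambda y=W(a)$ shows that $Z_0\le Q(D)$. The bounds on $U$ follow from $X\le M$. By (6) and Jensen's inequality, contention raises $U$ by at most $I_k$ in expectation.

It remains to treat the ageing from $\mathbf d_{k-1}$ to $\mathbf a=\mathbf d_{k-1}+\mathbf 1$, which never raises $U$. Evaluate $X$, $\phi_j$ and $\theta$ at $\mathbf a$. If $X(1)<1$, then $I_k\ge4^{-X(1)}\ge1/4$, because the transmission probabilities are at most $1/2$. In that case (24) holds for any $\sigma\ge0$.

Suppose that $X(1)\ge1$. Then $X(y)\ge1$ for $y\ge\lambda$. By (7), ageing lowers $y\log(1+\lambda X(y))$ by at least
$$(1-o(1))\frac{\sum_j\omega_j\phi_j^2}X\ge(1-o(1))\,\Omega(\lambda y)\Big(\theta(y)-\frac1\lambda\Big).$$
Here we used $\omega_j\ge\Omega(\lambda y)$ when $W_j\le\lambda y$, and $\phi_j\le1/\lambda$ otherwise. By (5),
$$\int_\lambda^Y\Big(\theta-\frac1\lambda\Big)\frac{dy}y\ge\log\frac{Y\,X(\lambda)}{\lambda\,X(Y)}-2\ge s-\log\lambda-2 .$$
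So ageing lowers $U$ by at least $(1-o(1))s/Q(D)$. We take this quantity as $\sigma$ and use (23). ∎

**Proof of Theorem 4.1.** Fix $M$. A loop of age $a$ delivers with probability at least $2^{1-M}/(1+W(a))$. Since $Q(d)/\log d\to\infty$, all moments of the age are bounded uniformly in time. By (1), $J_M<\infty$.

The age vector $(1,\dots,M)$ can be reached from every state in $M$ steps, and also in $M+1$ steps. Together with the moment bounds, this shows that the chain converges to a unique steady state, and that its moments converge. By (1), it suffices to bound $\mathbf E[a^\kappa\log(2a)]$ in steady state, for large $M$.

Let $\mu(d)$ be the expectation of $U(\mathbf d_{k-1})$ restricted to the event that loop 1 enters slot $k$ with age $d$. By (2), the expectation of $I_k$ restricted to this event is $W(d)(\pi(d)-\pi(d+1))$. Since $U\ge0$, inequality (24) gives
$$\mu(d+1)\le\mu(d)+(1+4\sigma)W(d)\big(\pi(d)-\pi(d+1)\big)-\sigma\pi(d).$$
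Put $\Pi(d)=\mathbf P(a\ge d)$. Summing from $d$ to infinity, by parts, we find
$$\sigma\Pi(d)\le\mu(d)+(1+4\sigma)\big(W(d)\pi(d)+\omega(d)\Pi(d)\big).$$
For $d\ge D$, we have $\mu(d)\le2\lambda Y\pi(d)\le2W(d)\pi(d)/\lambda$. Also $d\,\omega(d)\le W(d)\sim d\,\omega(d)$. Hence, uniformly in $d\ge D$,
$$\frac{d\,\pi(d)}{\Pi(d)}\ge(1-o(1))\frac{\omega(D)}{\omega(d)}-1 . \tag{25}$$

Write $d=De^{sz}$ and $z_0=\log(\kappa+3)$. Uniformly for $0\le z\le z_0$, we have $\omega(D)/\omega(d)\to e^z$. Since $\Pi(d+1)\le\Pi(d)e^{-\pi(d)/\Pi(d)}$, summing (25) gives
$$\log\big[(d/D)^\kappa\Pi(d)\big]\le s\big(rz-e^z+1+o(1)\big)\le s\big(r\log r-\kappa+o(1)\big)$$
on this range. For $z\ge z_0$, the right side of (25) exceeds $r$, so $d^r\Pi(d)$ is nonincreasing there. For $d\le D$, we use $\Pi(d)\le1$ and $r\log r>\kappa$. The three ranges together give
$$\mathbf E\big[a^\kappa\log(2a)\big]\le C\sum_dd^{\kappa-1}\log(2d)\,\Pi(d)\le D^\kappa\exp\big(s(r\log r-\kappa)+o(\sqrt\lambda)\big).$$
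By (1) and (23),
$$\log J_M\le\kappa\lambda+\Big(\kappa\beta+\frac{2r\log r}\beta+o(1)\Big)\sqrt\lambda .$$
The stated choice of $\beta$ makes the coefficient equal to $c_\kappa$. Theorem 3.1 gives the matching lower bound. ∎

## 5 Example

Consider the integrators $A=B=1$ simulated in [1], for which $\kappa=1$. The table compares four backoff laws in the interacting network, for large $M$. The constants $\alpha>0$ and $0<\vartheta<1$ are arbitrary.

| Law | Window | State variance $J_M$ |
|---|---|---|
| Constant probability | $W(d)=\alpha$ | at least $e^{c_0M}$, for some $c_0>0$ |
| Polynomial backoff | $W(d)=\alpha d^\vartheta$ | at least $M^{1/\vartheta-o(1)}$ |
| Policy (22), $\beta=2\sqrt{\log2}$ | $W(d)\sim d\,4^{-\sqrt{\log_2d}}$ | at most $M\cdot16^{(1+o(1))\sqrt{\log_2M}}$ |
| Exponential backoff | $W(d)=\alpha d$ | infinite once $\alpha\lfloor M/2\rfloor>1$ |

The first two rows follow from (3) and (12), which holds in every steady state, with $D=\lceil4\mathbf Ea\rceil$. For the last row, use the potential (10) in Lemma 3.3. The right side of (9) is then proportional to $d^{1-1/(\alpha n)}/(1+\log d)$, which is unbounded in $d$.

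For double integrators, $\kappa=3$. The optimal parameter is $\beta\approx1.92$, and $c_3\approx11.54$.

## 6 Conclusions

A single event-triggering policy can stabilize any number of marginally stable loops on a collision channel. Among policies with independent events and concave windows, the best guarantee valid for all sizes exceeds the tuned order $M^\kappa$ by the factor $\exp((c_\kappa+o(1))\sqrt{\log M})$. The policy (22) attains it.

The results are asymptotic, and we have not quantified the $o(1)$ terms. For dependent events, which thresholds indexed by the delay alone generally produce, and for non-concave windows, our lower bound requires Bianchi's assumption. Whether such policies can do better in the interacting network, for instance by synchronizing the loops, remains open. Policies that keep congestion information across deliveries are outside the scope of both lower bounds.

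## Appendix A: Proof of Lemma 2.1

Let $\tilde J=\limsup_k\mathbf E\|\tilde x_k\|^2$. We have
$$x_{k+1}=(A-BL)x_k+BL\tilde x_k+w_k,\qquad\hat x_k=(A-BL)^{d_k}x_{k-d_k}.$$
The norms of the powers of $A-BL$ are summable. Minkowski's inequality therefore gives $J_M\le C(1+\tilde J)$ and $\tilde J\le CJ_M$. It suffices to prove (1) with $\tilde J$ in place of $J_M$.

*Upper bound on the cost.* On $\{d_k=d\}$, the error equals $\sum_{i<d}A^iw_{k-1-i}$. For fixed $d\ge1$, this sum is Gaussian with second moment $O(d^\kappa)$. For a large constant $C'$, the positive part of its squared norm minus $C'd^\kappa\log(2d)$ has expectation $O(d^{-2})$. Summing over $d$ proves the second inequality in (1).

*Lower bound on the cost.* We use a dyadic argument of the kind introduced in [18]. After a delivery, let $Z_d$ be the error that would be present $d$ slots later if there were no further delivery.

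The linear map from $n$ noise vectors to $(Z_1,\dots,Z_n)$ has squared norm at least $c_0n^r$. To see this, let $\chi$ be a unimodular eigenvalue with a Jordan chain of length $m$, generated by a vector $g$. The complex input $\chi^ig$, $0\le i<n$, produces
$$Z_d=\chi^{d-1}\sum_{j<m}\binom d{j+1}(A/\chi-\mathrm{Id})^jg .$$
The vectors in this sum are linearly independent, so $\|Z_d\|\ge c_1d^m$. This gives the claim, since a real matrix has the same real and complex operator norm.

Given the network history up to delay $n$, some unit linear functional of $(Z_{n+1},\dots,Z_{2n})$ is thus Gaussian with variance at least $c_2n^r$. Hence there is an $\varepsilon_0>0$, independent of $n$, such that
$$\sum_{n<d\le2n}\|Z_d\|^2\le\varepsilon_0n^r$$
has conditional probability at most $2^{-r-1}$.

Let $T$ be the length of the cycle, truncated at the time horizon $N$. Condition on the history at its start, and put $S_n=\mathbf P(T>n)$. The event $\{T>n\}$ is determined by the history up to delay $n$. So
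$$\mathbf E\Big[\mathbf 1_{\{T>2n\}}\sum_{n<d\le2n}\|Z_d\|^2\Big]\ge\varepsilon_0n^r\big(S_{2n}-2^{-r-1}S_n\big).$$
Summing over $n=1,2,4,\dots$ gives
$$\mathbf E\sum_{d<T}\|Z_d\|^2\ge\varepsilon_02^{-r-1}\sum_{i\ge0}2^{ir}S_{2^i}-\varepsilon_0\ge c_3\mathbf ET^r-C .$$
The $\kappa$th powers of the ages in the cycle add up to at most $T^r$. Summing over the at most $N$ cycles that start before time $N$ proves the first inequality in (1).

The channel entered the argument only through the independence of future noise from the history. The proof therefore covers the decoupled model as well. ∎

## Appendix B: Proof of Theorem 3.2

Fix a finite $c>\max(\Gamma,0)$. Let $t_i\in[1,\infty]$ be the mean age at the $i$th transmission of a cycle when all earlier transmissions fail. Define
$$T(q)=\sum_{i\ge1}q(1-q)^{i-1}t_i,\qquad T_r(q)=\sum_{i\ge1}q(1-q)^{i-1}t_i^r .$$
Then $T(q)$ is the mean cycle length, and it is nonincreasing in $q$. By Jensen's inequality, $T_r(q)$ lies between $T(q)^r$ and the $r$th moment of the cycle length.

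Let $q_M=e^{-\xi_M}$ be the selected solution of (4), and put $\lambda=\log M$. Lemma 2.1 and the renewal-reward theorem show that, for large $M$, $T(q_M)$ is finite and
$$T(q_M)^\kappa\le\frac{T_r(q_M)}{T(q_M)}\le M^\kappa e^{c\sqrt\lambda}. \tag{26}$$
The transmission rate is $\tau=1/(q_MT(q_M))$. By (4), $\tau\le\xi_M/(M-1)$, so $T(q_M)\ge(M-1)e^{\xi_M}/\xi_M$. With (26), this gives $\xi_M=O(\sqrt\lambda)$. Hence $\tau\to0$, and (4) becomes
$$\log T(q_M)=\lambda+\xi_M-\log\xi_M+o(1). \tag{27}$$

Whenever $(1-q')^r<1-q$, Hölder's inequality gives
$$T(q')\le T_r(q)^{1/r}\,q'q^{-1/r}\Big(1-(1-q')^{r/\kappa}(1-q)^{-1/\kappa}\Big)^{-\kappa/r}. \tag{28}$$
Let $q_*=\inf\{q:T(q)<\infty\}<1$. The values $T(q_M)$ are finite and tend to infinity, so $q_M\to q_*$. If $q_*>0$, then (28) with $q=q_M$ makes $T(q')$ finite for some $q'<q_*$, a contradiction. Thus $\xi_M\to\infty$.

Fix $0<h<\log r$. For $q'=e^{-h}q$, the factor multiplying $T_r(q)^{1/r}$ in (28) stays bounded as $q\to0$. Combining (26)–(28), we get
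$$\log T(e^{-h}q_M)\le\log T(q_M)+\frac1r\big(c\sqrt\lambda-\kappa\xi_M\big)+O(\log\lambda). \tag{29}$$

Choose $M_0$ large. Given $M_i$, let $M_{i+1}-1$ be the largest $M$ with $\xi_M\le\xi_{M_i}+h$. Write $\lambda_i=\log M_i$ and $\zeta_i=\xi_{M_i}$. Then $\zeta_i\ge ih$. For $i\ge1$, the size $M'=M_{i+1}-1\ge M_i$ satisfies $\zeta_{i-1}<\xi_{M'}\le\zeta_i+h$. By (27), (29) and the monotonicity of $T$,
$$\lambda_{i+1}\le\lambda_i+(\zeta_i-\zeta_{i-1})+\frac1r\big(c\sqrt{\lambda_i}-\kappa hi\big)+O(\log\lambda_i).$$

Since $\zeta_i=O(\sqrt{\lambda_i})$, this implies that $\Lambda=\limsup_i\sqrt{\lambda_i}/i$ is finite. Sum the inequality over $i<N$. The differences $\zeta_i-\zeta_{i-1}$ telescope to $O(N)$. Dividing by $N^2$ gives
$$2r\Lambda^2-c\Lambda+\kappa h\le0,$$
and so $c^2\ge8\kappa rh$. Letting $h\uparrow\log r$ gives $c\ge c_\kappa$, and hence $\Gamma\ge c_\kappa$. ∎
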